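\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dG}{\delta^{\mathrm G}}
\newcommand{\dsym}{\delta^{\mathrm{sym}}}
\newcommand{\dsub}{\delta^{\mathrm{sub}}}
\newcommand{\dexp}{\delta^{\mathrm{exp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Note on the Minimal Volume of High-Dimensional Confidence Regions for Non-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
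We study how small a confidence region for a mean in $\R^d$ can be when the errors are non-Gaussian and their covariance is unknown. For independent symmetric errors, and $n$ a large multiple of four, any $M$ candidate shapes can be merged into one region with finite-sample coverage. With high probability, its volume is at most $64M^{O(1/n)}$ times that of any candidate with sufficiently small error probability. We then consider arbitrary classes of covariance matrices with eigenvalues bounded away from zero and infinity, as $n,d\to\infty$ at any relative rate. The excess log-volume per coordinate that is attainable from $n$ Gaussian observations is attainable, up to $o(1)$, from $N\gg n$ observations whose errors are either symmetric with bounded fourth moments or sub-Gaussian. For convex classes, the volume of the known-covariance Gaussian ellipsoid is attainable in these models up to $e^{o(d)}$ if and only if the metric entropy of the class is $o(nd)$. Both conclusions can fail for skewed errors with sub-exponential coordinates.
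\end{abstract}

\section{Introduction}
Volume is a classical criterion for confidence regions (see \citet{efron}). In high dimensions, the central limit theorem of \citet{cck} justifies regions in the shape of cubes and $s$-sparsely convex sets, and \citet{klaassen} showed that products of $\ell_p$-balls can be exponentially smaller than the cube. That comparison concerns fixed shapes in the Gaussian limit. It leaves open how small a valid region can be when its shape is chosen from the data, and whether Gaussian calculations predict the answer. A limit theorem for sparsely convex sets cannot decide this, since the smallest Gaussian sets are ellipsoids that involve all $d$ coordinates.

We approach both questions without a central limit theorem. Theorem \ref{th1} shows that, under symmetric errors, adapting to the best of $M$ shapes costs a factor $64M^{O(1/n)}$ in volume, where the shapes compete at a smaller error probability than the nominal one. The cost per coordinate therefore vanishes whenever $d\to\infty$ and $\log M=o(nd)$. Theorem \ref{th2} bounds the minimax volume over any class of covariance matrices with eigenvalues in a fixed interval $[a,b]$, from both sides, by covering numbers. It follows that Gaussian errors are least favorable to first order, up to an arbitrarily slowly growing factor in the sample size. This holds among symmetric errors with bounded fourth moments and among sub-Gaussian errors. In the symmetric case it holds even when the covariance cannot be estimated consistently. Theorem \ref{th3} shows that the moment conditions of \citet{cck} do not suffice for this conclusion.

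The closest results on choosing sets by volume concern prediction of a new observation. \citet{scott} and \citet{yk} select among $M$ sets with a slack of order $\sqrt{\log M/n}$ in the level, which is informative for $\log M=o(n)$. \citet{gao} compete with Euclidean balls using a sample of order $d^2$. The rate $\log M/n$ is familiar from density estimation \citep{yb}. All of these methods learn from independent copies of the vector to be covered, and no such copies exist for the error of a sample mean.

We replace them by sign changes, which have been used for confidence sets since \citet{hartigan}; see \citet{abr} and \citet{zinovev} for high-dimensional means. Orthogonal sign vectors appear in \citet{mccarthy} and \citet{kh}. We combine them with a variant of the weighted majority algorithm of \citet{lw} and with a majority vote as in \citet{gr}. The Gaussian lower bound uses a transport inequality of \citet{lnp} and conditioning on additional observations, in the spirit of \citet{montanari}. The sub-Gaussian case rests on \citet{vh} and \citet{hst}. The counterexample exploits unobserved rare events, as do \citet{bs}.

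\section{Notation}
We observe $Y_i=\theta+X_i\in\R^d$, $i=1,\dots,n$, with independent errors $X_i$, and write
\[
S_n:=n^{-1/2}\sum_{i=1}^nX_i=\sqrt n(\bar Y-\theta),\qquad \tilde X:=(Y_i-\bar Y)_{i\le n}=(X_i-\bar X)_{i\le n}.
\]
An error is \emph{symmetric} if $X_i$ and $-X_i$ have the same law. Its coordinates may be dependent. A \emph{region} $\cC$ assigns a subset of $\R^d$ to each sample and has a Borel graph. Volume is denoted by $V$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathcal W$ for the quadratic Wasserstein distance. The law $\mathcal N(0,\Sigma)$ is $\gamma_\Sigma$, its density is $\varphi_\Sigma$, and $G$ is a standard Gaussian vector. Fix $\alpha\in(0,1/2)$, $0<a<b$ and $K\ge\max(b,4b^2)$. Positive constants $c,C$ depend only on these four numbers and may change from line to line. Put $r_n:=n^{-1/2}+d^{-1/2}$.

Let $\cM$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[a,b]$. On $\cM$, the Kullback--Leibler loss
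\[
L(\Sigma,\Gamma):=\tfrac12\big(\tr(\Gamma^{-1}\Sigma)-\log\det(\Gamma^{-1}\Sigma)-d\big)
\]
lies between $c\|\Sigma-\Gamma\|_F^2$ and $C\|\Sigma-\Gamma\|_F^2$.

Finally, $m(n)$ is the largest number of mutually orthogonal vectors in $\{-1,1\}^n$. If $n$ is a power of two, then $m(n)=n$. For all sufficiently large multiples of four, $m(n)\ge n/4$ \citep{dlg,gs}.

\section{Main Results}
A fixed set $A\subset\R^d$ defines the region $\bar Y-A/\sqrt n$. It has volume $n^{-d/2}V(A)$ and error probability $P(S_n\notin A)$, which is usually unknown. The first theorem merges many such regions. It needs no moments and no condition on $d$.

\begin{theorem}\label{th1}
Suppose $m:=m(n)\ge8/\alpha$. Let $A_1,\dots,A_M\subset\R^d$ be Borel sets of finite positive volume, with weights $\pi_k>0$ that sum to one. There is a region $\cC$ such that, for all $\theta$ and all independent symmetric errors,
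\begin{enumerate}
\item[(i)] $P(\theta\in\cC)\ge1-\alpha$;
\item[(ii)] for each $k$, with probability at least $1-32P(S_n\notin A_k)/\alpha$,
\[
V(\cC)\le64\,\pi_k^{-4/(\alpha m)}\,n^{-d/2}V(A_k).
\]
\end{enumerate}
\end{theorem}

\noindent
For equal weights and large $n$ divisible by four, the factor is at most $64M^{16/(\alpha n)}$. Section \ref{examples} shows that the order $1/n$ of the exponent is optimal.

\begin{proof}
Let $q:=\lfloor\alpha m/4\rfloor$, so that $q\ge\alpha m/8$ and $q+1>\alpha m/4$. Put
\[
f_k:=1_{A_k}/V(A_k),\qquad c_k:=4V(A_k)\pi_k^{-1/(q+1)}.
\]

\emph{Step 1: a fixed volume budget.} Let $z_1,\dots,z_m\in\R^d$ be arbitrary and let $v>0$. Start with weights $w_k=\pi_k$. In round $j=1,\dots,m$, define
\[
B_j^v:=\Big\{z\in\R^d:\ v\sum_kw_kf_k(z)\ge\sum_kw_k\Big\}.
\]
If $z_j\notin B_j^v$, call the round a mistake and replace every $w_k$ by $w_k(1+vf_k(z_j))$. Otherwise keep the weights. The set $B_j^v$ depends only on $z_1,\dots,z_{j-1}$, and $V(B_j^v)\le v$ because each $f_k$ integrates to one. A mistake at most doubles the total weight.

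Suppose that $A_k$ misses at most $q$ of the points and that $v\ge c_k$. Then there are at most $2q$ mistakes. Otherwise, at least $q+1$ of the first $2q+1$ mistakes occur at points of $A_k$. Directly after these $2q+1$ mistakes, we would have the contradiction
\[
2^{2q+1}\ge w_k\ge\pi_k\big(v/V(A_k)\big)^{q+1}\ge4^{q+1}.
\]

\emph{Step 2: choosing the budget.} Let $T_j$ be the smallest $c_k$ among the sets $A_k$ that miss at most $q-1$ of the points $z_l$, $l\ne j$. If there is no such set, put $T_j:=\infty$ and $B_j:=\R^d$. Otherwise put
\[
B_j:=\bigcup\big\{B_j^v:\ v\in2^{\mathbb Z},\ v<2T_j\big\}.
\]
Then $B_j$ is a function of $(z_l)_{l\ne j}$ with Borel graph, and $V(B_j)\le4T_j$. We claim that
\begin{equation}\label{loo}
\#\{j:z_j\notin B_j\}\le2q\qquad\text{for all }z_1,\dots,z_m.
\end{equation}
Let $T$ be the smallest $c_k$ among the sets that miss at most $q$ of all $m$ points. Then $T\le T_j$ for every $j$. If $T=\infty$, every $B_j$ equals $\R^d$. Otherwise, choose $v\in2^{\mathbb Z}\cap[T,2T)$. Then $B_j\supset B_j^v$ for all $j$, and Step 1 gives \eqref{loo}.

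\emph{Step 3: coverage.} Let $h_1,\dots,h_m\in\{-1,1\}^n$ be orthogonal, and define
\[
Z_l:=n^{-1/2}\sum_ih_{li}X_i,\qquad Z_{jl}:=n^{-1/2}\sum_ih_{ji}h_{li}X_i.
\]
We have $Z_{jj}=S_n$. For $l\ne j$, orthogonality gives $Z_{jl}=n^{-1/2}\sum_ih_{ji}h_{li}Y_i$. Hence $\hat B_j:=B_j((Z_{jl})_{l\ne j})$ can be computed from the data. By symmetry, $(Z_{jl})_{l\le m}$ has the law of $(Z_l)_{l\le m}$ for each $j$. Thus \eqref{loo} yields
\[
\sum_{j=1}^mP(S_n\notin\hat B_j)=\E\,\#\big\{j:Z_j\notin B_j((Z_l)_{l\ne j})\big\}\le\frac{\alpha m}2.
\]
Let $\hat B$ consist of the points that lie in at least $m/2$ of the sets $\hat B_j$, and let $\cC:=\bar Y-\hat B/\sqrt n$. Markov's inequality gives $P(S_n\notin\hat B)\le\alpha$, which is (i).

\emph{Step 4: volume.} Fix $k$ and put $\beta:=P(S_n\notin A_k)$. Call $j$ bad if at least $q$ of the vectors $Z_{jl}$, $l\ne j$, lie outside $A_k$. Each of them has the law of $S_n$, so $j$ is bad with probability at most $m\beta/q\le8\beta/\alpha$. Hence, with probability at least $1-32\beta/\alpha$, at most $m/4$ indices are bad. On this event, every point of $\hat B$ lies in at least $m/4$ sets $\hat B_j$ whose index is not bad. Each such set has volume at most $4c_k$. Therefore $V(\hat B)\le(4/m)\cdot m\cdot4c_k=16c_k$, which gives (ii).
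\end{proof}

We now turn to the smallest attainable volume. For Gaussian errors with known covariance $\Sigma$, the chi-square ellipsoid has volume $v_n(\Sigma)e^{O(\sqrt d)}$, where
\[
v_n(\Sigma):=(2\pi e/n)^{d/2}\det(\Sigma)^{1/2}.
\]
We use this as the benchmark. From here on, the errors are i.i.d.\ and centered, with unknown covariance $\Sigma$ in a nonempty class $\cS\subset\cM$.

\begin{definition}[Excess volume]
The excess volume of a model for the errors is the infimum of all $\delta\ge0$ for which some region satisfies
\[
P(\theta\in\cC)\ge1-\alpha\quad\text{and}\quad P\big(V(\cC)\le e^{\delta d}v_n(\Sigma)\big)\ge1-\alpha
\]
for all $\theta\in\R^d$ and all laws in the model. Among the laws with covariance in $\cS$, we denote it by
\begin{itemize}
\item $\dG_n$ for the Gaussian laws;
\item $\dsym_n$ for the symmetric laws with $\E|X_1|^4\le Kd^2$;
\item $\dsub_n$ for the laws with $P(|u^TX_1|>t)\le2e^{-t^2/(2K)}$ for all $|u|=1$ and $t\ge0$.
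\end{itemize}
\end{definition}

\noindent
No convexity or equivariance is required of the regions. The fourth moment condition holds if every coordinate has fourth moment at most $K$. The last two models contain the first, so $\dG_n\le\min(\dsym_n,\dsub_n)$. A ball of radius $\sqrt{bd/(\alpha n)}$ shows that all three quantities are at most $C$.

The size of $\cS$ is measured, for $R\ge0$, by
\[
\rho(R):=\inf_{\cG\subset\cM,\ \#\cG\le e^{Rd}}\ \sup_{\Sigma\in\cS}\ \min_{\Gamma\in\cG}\frac{L(\Sigma,\Gamma)}d.
\]

\begin{theorem}\label{th2}
For all $n,d\ge1$, all nonempty $\cS\subset\cM$ and all $R\ge0$,
\begin{align}
\dG_n&\ge\rho(Cn)-Cr_n,\label{low}\\
\dsym_n&\le\rho(R)+CR/n+Cr_n,\label{upsym}\\
\dsub_n&\le\rho(R)+C\big((R+1)/n\big)^{1/3}+Cr_n.\label{upsub}
\end{align}
In particular, for all $N\ge n$,
\begin{align*}
\dG_N&\le\dsym_N\le\dG_n+C\big(n/N+r_n\big),\\
\dG_N&\le\dsub_N\le\dG_n+C\big((n/N)^{1/3}+r_n\big).
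\end{align*}
\end{theorem}

\noindent
The proof uses three lemmas. The first is the usual reduction to translation equivariant regions.

\begin{lemma}\label{reduce}
Let $\delta$ be larger than the excess volume of a model, and draw the law of the errors from any prior on that model. There is a set $A(\tilde X)$, depending only on the residuals, such that under the joint distribution
\[
P\big(S_n\in A(\tilde X),\ V(A(\tilde X))\le e^{\delta d}v_1(\Sigma)\big)\ge(1-2\alpha)/2.
\]
\end{lemma}

\begin{proof}
Write a region that attains $\delta$ as $\cC(\bar Y,\tilde X)$, and put $A(y,\tilde X):=\sqrt n(y-\cC(y,\tilde X))$. For the set $A(\theta+\bar X,\tilde X)$, the event in the lemma has probability at least $1-2\alpha$, whatever $\theta$ is. Draw $\theta$ independently from $\mathcal N(0,\tau^2I)$. Given the errors and their law, the total variation distance between $\theta+\bar X$ and $\theta$ tends to zero as $\tau\to\infty$. For large $\tau$, the probability for $A(\theta,\tilde X)$ therefore exceeds $(1-2\alpha)/2$. Some fixed value of $\theta$ does at least as well.
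\end{proof}

The second lemma turns a small Gaussian region of any shape into a covering of $\cS$. Put
\begin{equation}\label{renyi}
D(\Sigma,\Gamma_0):=\log\int\frac{\varphi_\Sigma^2}{\varphi_{\Gamma_0}}=-\frac12\sum_{i=1}^d\log\big(1-(1-\lambda_i)^2\big),
\end{equation}
where the formula holds if the eigenvalues $\lambda_i$ of $\Gamma_0^{-1}\Sigma$ lie in $(0,2)$.

\begin{lemma}\label{cover}
Suppose that $D(\Sigma,\Gamma_0)\le D$ for some $\Gamma_0\in\cM$ and all $\Sigma\in\cS$. Then there is $\cG\subset\cM$ with $\log\#\cG\le2nD+C\log(2d)$ and
\[
\sup_{\Sigma\in\cS}\min_{\Gamma\in\cG}L(\Sigma,\Gamma)\le d(\dG_n+Cr_n).
\]
\end{lemma}

\begin{proof}
We use the following change of measure twice. Let $\Sigma$ be uniform on a finite subset of $\cS$. Given $\Sigma$, let $W_1,W_2,\dots$ be independent with law $\gamma_\Sigma$. Suppose that a relation between $\Sigma$ and $(W_1,\dots,W_j)$, with $j\le n$, holds with probability at least $p$. By the Cauchy--Schwarz inequality, it holds with probability at least $p^2e^{-nD}$ when the $W_i$ are instead drawn from $\gamma_{\Gamma_0}$, independently of $\Sigma$. So for some fixed $(w_1,\dots,w_j)$, it holds for a fraction at least $p^2e^{-nD}$ of the subset.

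\emph{Step 1: one set for many matrices.} Put $\delta:=\dG_n+1/d$ and $\beta:=(1-2\alpha)/4$. Say that $\Sigma$ fits a set $A$ if
\[
\gamma_\Sigma(A)\ge\beta\quad\text{and}\quad V(A)\le e^{\delta d}v_1(\Sigma).
\]
Let $\cT\subset\cS$ be finite, and apply Lemma \ref{reduce} with the uniform prior on $\cT$. Given $\Sigma$, the residuals are a fixed linear function of $n-1$ independent $\gamma_\Sigma$-vectors, which are independent of $S_n\sim\gamma_\Sigma$. Hence $\Sigma$ fits $A(\tilde X)$ with probability at least $2\beta-\beta=\beta$. By the change of measure, there is a fixed Borel set $A$ that is fitted by a fraction at least $\beta^2e^{-nD}$ of $\cT$.

\emph{Step 2: smoothing the set.} Put $t:=ar_n/4\le a/2$ and
\[
u(x):=-\log P(x+\sqrt t\,G\in A)>0.
\]
Then $\int e^{-u}=V(A)$ and $\nabla u(x)=-g(x)/\sqrt t$, where $g(x):=\E[G\mid x+\sqrt t\,G\in A]$. Jensen's inequality gives $e^{y^Tg(x)}\le e^{u(x)+|y|^2/2}$ for all $y$, so $|g|^2\le2u$. Thus $\sqrt u$ is $(2t)^{-1/2}$-Lipschitz, and any two laws $\mu,\nu$ satisfy
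\begin{equation}\label{transport}
\int u\,d\nu\le2\int u\,d\mu+\mathcal W(\mu,\nu)^2/t.
\end{equation}

Let $\Sigma$ fit $A$. Since $\int e^{-u}d\gamma_{\Sigma-tI}=\gamma_\Sigma(A)\ge\beta$, the set $\{u\le\log(2/\beta)\}$ has $\gamma_{\Sigma-tI}$-measure at least $\beta/2$. Under the same law, $\sqrt u$ has variance at most $b/(2t)$, by the Gaussian Poincar\'e inequality. Chebyshev's inequality then bounds its mean by $C/\sqrt t$, so $\int u\,d\gamma_{\Sigma-tI}\le C/t$. Also, $\mathcal W(\gamma_{\Sigma-tI},\gamma_\Sigma)^2\le dt^2/a$. By \eqref{transport},
\begin{equation}\label{ubound}
\int u\,d\gamma_\Sigma\le C(1/t+td).
\end{equation}

\emph{Step 3: replacing the set by an ellipsoid.} Now let $\Sigma$ be uniform on the members of $\cT$ that fit $A$, and put $\Sigma_j:=\E[\Sigma\mid W_1,\dots,W_j]\in\cM$. This martingale has orthogonal increments, so some $j\in\{0,\dots,n-1\}$ satisfies
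\[
\E\|\Sigma_{j+1}-\Sigma_j\|_F^2\le b^2d/n.
\]
Condition on $W_1,\dots,W_j$, and let $\mu$ be the conditional law of $W_{j+1}$. Write $\Sigma_{j+1}=\tau(W_{j+1})$. Gaussian integration by parts, given $\Sigma$, shows that $\int xf(x)\,d\mu=\int\tau\nabla f\,d\mu$ for smooth test functions $f$. That is, $\tau$ is a Stein kernel of $\mu$.

Proposition 3.1 of \citet{lnp} states that a centered law $\nu$ with Stein kernel $\tau_\nu$ satisfies $\mathcal W(\nu,\gamma_I)^2\le\int\|\tau_\nu-I\|_F^2\,d\nu$. Apply it to the image of $\mu$ under $\Sigma_j^{-1/2}$ and take expectations. This gives
\[
\E\,\mathcal W(\mu,\gamma_{\Sigma_j})^2\le Cd/n.
\]

The law $\mu$ is a mixture of laws that satisfy \eqref{ubound}. Since $1+d/n\le dr_n^2$, inequality \eqref{transport} gives $\E\int u\,d\gamma_{\Sigma_j}\le Cdr_n$. The entropy of $\gamma_{\Sigma_j}$ is $\log v_1(\Sigma_j)$, and $e^{-u}/V(A)$ is a probability density. Nonnegativity of relative entropy therefore yields
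\[
\log v_1(\Sigma_j)\le\log V(A)+\int u\,d\gamma_{\Sigma_j}\le\delta d+\log v_1(\Sigma)+\int u\,d\gamma_{\Sigma_j}.
\]
As $\E\tr(\Sigma_j^{-1}\Sigma)=d$, we obtain
\[
\E L(\Sigma,\Sigma_j)=\E\log\frac{v_1(\Sigma_j)}{v_1(\Sigma)}\le\ell:=d(\delta+Cr_n).
\]
By Markov's inequality, $L(\Sigma,\Sigma_j)\le\ell+1$ with probability at least $1/(\ell+1)\ge c/d$. Apply the change of measure again and combine it with Step 1. There is a fixed $\Gamma\in\cM$ such that $L(\Sigma,\Gamma)\le\ell+1$ for a fraction at least $p_0:=cd^{-2}e^{-2nD}$ of $\cT$.

\emph{Step 4: greedy covering.} Take a $(1/d)$-net $\cT_0\subset\cS$ in operator norm with $\log\#\cT_0\le Cd^2\log(2d)$. Apply Steps 1--3 repeatedly to the part of $\cT_0$ that is not yet covered. Nothing remains after at most $1+p_0^{-1}\log\#\cT_0$ rounds. Passing from the net to $\cS$ changes $L$ by at most $C\le Cdr_n$.
\end{proof}

The third lemma is needed only for sub-Gaussian errors.

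\begin{lemma}\label{quad}
Let $U_1,\dots,U_q$ be i.i.d., centered and sub-Gaussian with a constant at most $C$. Let $\Sigma$ be their covariance and $\hat\Sigma:=q^{-1}\sum_iU_iU_i^T$. If $\cG\subset\cM$, $\#\cG\le e^{Rd}$ and $R+1\le q$, then
\[
\E\max_{\Gamma\in\cG}\big|\tr\big(\Gamma^{-1}(\hat\Sigma-\Sigma)\big)\big|\le Cd\sqrt{(R+1)/q}.
\]
\end{lemma}

\begin{proof}
By Theorem 1.1 of \citet{vh}, there is $c>0$ with $\E f(cU_1)\le\E f(G/2)$ for all convex $f$. Conditional expectations of $U_1$ on finite partitions inherit this property and approximate $U_1$ in $L^2$. So we may assume that $U_1$ has finite support.

For such a vector, Proposition 3.3 of \citet{hst} provides a coupling with a standard Gaussian $G_1$ in which $\E[G_1\mid U_1]=cU_1$ and the law of $G_1$ given $U_1$ has a log-concave density with respect to $\gamma_I$. By \citet{bl}, the matrix $Q_1:=\Cov(G_1\mid U_1)$ then has eigenvalues in $[0,1]$. For independent copies of this coupling,
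\[
c^2(\hat\Sigma-\Sigma)=\E\Big[\frac1q\sum_i(G_iG_i^T-I)\,\Big|\,U_1,\dots,U_q\Big]-\frac1q\sum_i(Q_i-\E Q_i).
\]
The last average has expected Frobenius norm at most $\sqrt{d/q}$, so it contributes at most $Cd/\sqrt q$. Jensen's inequality removes the conditioning from the first term. Each $q^{-1}\sum_i(G_i^T\Gamma^{-1}G_i-\tr\Gamma^{-1})$ is sub-gamma with variance factor $Cd/q$ and scale $C/q$. The expected maximum of their absolute values is thus at most $Cd\sqrt{(R+1)/q}$; see Example 2.12 and Corollary 2.6 of \citet{blm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $\Gamma_0=bI$, formula \eqref{renyi} gives $D(\Sigma,\Gamma_0)\le Cd$ on $\cM$. Lemma \ref{cover} proves \eqref{low}.

For the upper bounds, fix a set $\cG$ that attains $\rho(R)$ up to $1/d$. Put $E(\Gamma,t):=\{x:x^T\Gamma^{-1}x\le t\}$. Bounding $\varphi_\Gamma$ from below on this ellipsoid gives
\begin{equation}\label{vol}
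\log\frac{V(E(\Gamma,t))}{v_1(\Sigma)}\le L(\Sigma,\Gamma)+\frac{t-\tr(\Gamma^{-1}\Sigma)}2.
\end{equation}
In both models, $S_n^T\Gamma^{-1}S_n$ has mean $\tr(\Gamma^{-1}\Sigma)$ and variance at most
\[
\E(X_1^T\Gamma^{-1}X_1)^2/n+2\tr\big((\Gamma^{-1}\Sigma)^2\big)\le Cd^2r_n^2.
\]
By Chebyshev's inequality,
\begin{equation}\label{cheb}
P\big(S_n\notin E(\Gamma,t)\big)\le\alpha^2/32\qquad\text{if }t\ge\tr(\Gamma^{-1}\Sigma)+Cdr_n.
\end{equation}

\emph{Symmetric errors.} For bounded $n$, \eqref{upsym} follows from $\dsym_n\le C$. For large $n$, discarding at most three observations costs $C/n$ in excess volume, so we may assume that $m(n)\ge n/4\ge8/\alpha$. Apply Theorem \ref{th1} with equal weights to the sets $E(\Gamma,t)$, where $\Gamma\in\cG$ and $t\le Cd$ is a positive integer. Their number satisfies $\log M\le Rd+Cd$.

Given $\Sigma$, consider the best $\Gamma\in\cG$ and the smallest integer $t$ allowed in \eqref{cheb}. By \eqref{vol} and Theorem \ref{th1}(ii), with probability at least $1-\alpha$,
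\[
\log\frac{V(\cC)}{v_n(\Sigma)}\le d\rho(R)+Cdr_n+\log64+\frac{16\log M}{\alpha n}.
\]
Together with Theorem \ref{th1}(i), this proves \eqref{upsym}.

\emph{Sub-Gaussian errors.} Put $\varepsilon:=((R+1)/n)^{1/3}$ and $q:=\lceil\varepsilon n\rceil\le2\varepsilon n$. We may assume $\varepsilon\le1/8$, since \eqref{upsub} is trivial otherwise. Apply Lemma \ref{quad} to $U_i:=(Y_{2i}-Y_{2i-1})/\sqrt2$, $i\le q$. With probability at least $1-\alpha/2$,
\[
\max_{\Gamma\in\cG}\big|\tr\big(\Gamma^{-1}(\hat\Sigma-\Sigma)\big)\big|\le Cd\varepsilon.
\]
On this event, a minimizer $\hat\Gamma$ of $\tr(\Gamma^{-1}\hat\Sigma)+\log\det\Gamma$ over $\cG$ has $L(\Sigma,\hat\Gamma)\le d\rho(R)+1+Cd\varepsilon$.

Use the shape $E(\hat\Gamma,\hat t)$, with $\hat t:=\tr(\hat\Gamma^{-1}\hat\Sigma)+Cd(\varepsilon+r_n)$, for the remaining $n-2q\ge n/2$ observations. These are independent of $(\hat\Gamma,\hat t)$, so \eqref{cheb} gives coverage at least $1-\alpha$. The smaller sample adds $\frac12\log(n/(n-2q))\le C\varepsilon$ to the excess volume. Now \eqref{vol} proves \eqref{upsub}.

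For the last two claims, apply \eqref{upsym} and \eqref{upsub} at sample size $N$ with $R=Cn$, and insert \eqref{low}.
\end{proof}

For convex classes, the models can be compared at the same sample size.

\begin{corollary}\label{cor}
Let $\cS\subset\cM$ be convex and put $\varepsilon:=\dG_n+r_n$. Then
\[
\dG_n\le\dsym_n\le C\varepsilon\log(e+1/\varepsilon).
\]
Moreover, along any sequence of convex classes with $n,d\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\dG_n\to0$;
\item[(b)] $\dsym_n\to0$;
\item[(c)] $\dsub_n\to0$;
\item[(d)] for each $\zeta>0$, the class $\cS$ is covered by $e^{o(nd)}$ Frobenius balls of radius $\zeta\sqrt d$.
\end{enumerate}
Without convexity, (d) still implies (a)--(c).
\end{corollary}

\begin{proof}
For $\Gamma_0\in\cS$, let $\cS(\Gamma_0,t):=\{\Sigma\in\cS:\|\Sigma-\Gamma_0\|_F\le t\sqrt d\}$. Passing to a subclass does not increase $\dG_n$. Hence the covering of any subclass supplied by Lemma \ref{cover} has Frobenius radius at most $C_1\sqrt{\varepsilon d}$, for a constant $C_1$.

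Put $\eta:=4C_1\sqrt\varepsilon/t$ and suppose that $\eta\le a/(2b)$. By convexity,
\[
\cS':=(1-\eta)\Gamma_0+\eta\,\cS(\Gamma_0,t)\subset\cS.
\]
For $\Sigma\in\cS'$, the eigenvalues of $\Gamma_0^{-1}\Sigma$ lie in $[1/2,3/2]$, so \eqref{renyi} gives $D(\Sigma,\Gamma_0)\le C\eta^2t^2d\le C\varepsilon d$. Since $n\varepsilon\ge1$, Lemma \ref{cover} covers $\cS'$ by $e^{Cn\varepsilon d}$ balls of radius $\eta t\sqrt d/4$. Undo the contraction and move the centers into $\cS$. This covers $\cS(\Gamma_0,t)$ by equally many sets $\cS(\Gamma,t/2)$ with $\Gamma\in\cS$.

Start from $t=b$ and repeat until $\eta>a/(2b)$, at which point $t\le C\sqrt\varepsilon$. This takes at most $C\log(e+1/\varepsilon)$ rounds, so
\[
\rho\big(Cn\varepsilon\log(e+1/\varepsilon)\big)\le C\varepsilon.
\]
The first claim now follows from \eqref{upsym}, and (a) implies (d).

For any class, (d) gives $\rho(R)\le C\zeta^2$ for some $R=o(n)$. As $\zeta$ is arbitrary, Theorem \ref{th2} yields (b) and (c). Each of these implies (a).
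\end{proof}

It remains to ask whether conditions on single coordinates suffice without symmetry. Let $\dexp_n$ be the excess volume for the centered laws with covariance in $\cS$ and
\[
\max_{j\le d}\E\exp\big(|X_{1j}|/\sqrt b\big)\le25.
\]
These laws meet the moment conditions of \citet{cck}. For $d$ a power of two, let $H$ be an orthogonal matrix with entries $\pm d^{-1/2}$, and define the convex class
\[
\cS_H:=\{\Sigma\in\cM:\ H^T\Sigma H\text{ is diagonal}\}.
\]

\begin{theorem}\label{th3}
Let $a=1$. For every $\delta>0$ there is $b$ such that, for $\cS=\cS_H$, all sufficiently large powers of two $d$ and all $4\le n\le d$,
\[
\dexp_n\ge\delta,\qquad\text{whereas}\qquad\dG_n\le\dsym_n\le Cr_n.
\]
\end{theorem}

\noindent
Skewness can therefore cost an arbitrarily large factor per coordinate if the eigenvalue ratio is a sufficiently large constant. This happens already for $d=n$, where the high-dimensional central limit theorem applies.

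\begin{proof}
A grid for each eigenvalue gives $\rho(R)\le Ce^{-2R}$. The upper bound follows from \eqref{upsym} with $R=\log n$.

For the lower bound, put $\Lambda:=16(\delta+10)$, $x_*:=\exp(e^\Lambda)$ and $b:=3x_*^2$. Independently for $j\le d$, draw $\log x_j$ uniformly from $[0,e^\Lambda]$ and $\lambda_j$ uniformly from $[1,2]$. Given these parameters, let $X_i:=HW_i$ with
\[
W_{ij}:=G_{ij}+\sqrt n\,x_j(B_{ij}-\lambda_j/n),
\]
where $G_{ij}\sim\mathcal N(0,1)$ and $B_{ij}\sim\mathrm{Bernoulli}(\lambda_j/n)$ are all independent.

The variance of $W_{ij}$ lies in $[1,3x_j^2]$, so $\Sigma\in\cS_H$. For $|y|\le1$ we have $\log\E e^{y(B_{ij}-\lambda_j/n)}\le2y^2/n$. Since $n\le d$, each coordinate satisfies $\E\exp(\pm X_{1l}/x_*)\le e^{1/2+2}$. As $2e^{5/2}<25$, these laws belong to the model.

Now work under the joint distribution. Let $\mathcal F$ be generated by all $G_{ij}$ and all products $x_jB_{ij}$, and put $N_j:=\sum_iB_{ij}$. The residuals $\tilde X$ are $\mathcal F$-measurable. The $j$th coordinate of $H^TS_n$ is an $\mathcal F$-measurable term minus $x_j\lambda_j$. Given $\mathcal F$, the products $x_j\lambda_j$ are independent. Their conditional densities $f_j$ are bounded as follows.

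If $N_j\ge1$, then $x_j$ is known, and the density of $\lambda_j$ is proportional to $\lambda^{N_j}(1-\lambda/n)^{n-N_j}$ on $[1,2]$. The second factor lies in $[1/16,1]$, so $f_j\le16\cdot2^{N_j}/x_j$.

If $N_j=0$, then $x_j$ keeps its prior law and is independent of $\lambda_j$. Thus $f_j(y)\le e^{-\Lambda}/y$, and $f_j(x_j\lambda_j)\le e^{-\Lambda}/x_j$.

Consequently, the conditional density $f$ of $S_n$ given $\mathcal F$ satisfies
\[
\log\big(f(S_n)v_1(\Sigma)\big)\le\sum_{j=1}^d\Big(\log\big(16\sqrt{6\pi e}\big)+N_j\log2-\Lambda1_{\{N_j=0\}}\Big).
\]
Since $\E N_j\le2$ and $P(N_j=0)\ge1/16$, each summand has mean below $6.2-\Lambda/16$. Both this sum and $\log v_1(\Sigma)$ consist of $d$ i.i.d.\ terms with variance at most $C$. Put $\ell:=\E\log v_1(\Sigma)$. By Chebyshev's inequality, with probability at least $1-C/d$,
\[
|\log v_1(\Sigma)-\ell|\le d\quad\text{and}\quad f(S_n)\le e^{-\ell+(8-\Lambda/16)d}.
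\]
For any set $A(\tilde X)$, conditioning on $\mathcal F$ now gives
\[
P\big(S_n\in A(\tilde X),\ V(A(\tilde X))\le e^{\delta d}v_1(\Sigma)\big)\le\frac Cd+e^{(\delta+9-\Lambda/16)d}=\frac Cd+e^{-d}.
\]
If $\dexp_n<\delta$, this contradicts Lemma \ref{reduce} for large $d$.
\end{proof}

\section{Examples}\label{examples}
\emph{Sparse covariance or precision matrices.} Let $\cS$ consist of the $\Sigma\in\cM$ for which $\Sigma$ or $\Sigma^{-1}$ has at most $s$ nonzero entries per row. There are at most $(d+1)^{sd}$ supports. For each support, $(Cd)^{sd}$ Frobenius balls of radius one cover the corresponding matrices. Hence $\rho(Cs\log(2d))\le C/d$, and
\[
\dsym_n\le C\big(s\log(2d)/n+r_n\big).
\]
The Toeplitz matrices $(\kappa^{|i-j|})_{i,j}$ simulated by \citet{klaassen} have tridiagonal inverses. Even if the order of the coordinates is unknown, the volume $v_n(\Sigma)e^{o(d)}$ is thus attained as soon as $d\to\infty$ and $\log d=o(n)$. The cube, and the products of $\ell_p$-balls with fixed block size, exceed $v_n(\Sigma)$ by a factor of order at least $\sqrt{\log d}$ per coordinate.

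\emph{Optimality of the exponent in Theorem \ref{th1}.} For large $d$, a standard packing of symmetric sign matrices gives $e^{cd^2}$ members of $\cM$ at pairwise Frobenius distance at least $c\sqrt d$. Let $C$ be the constant in \eqref{low}, and let $n$ be large but at most a small multiple of $d$. Take $M=\lfloor e^{Cnd}\rfloor+1$ of these matrices as $\cS$. Two of them must share their best $\Gamma$ in the definition of $\rho(Cn)$, so $\rho(Cn)\ge c$, and $\dG_n\ge c$ by \eqref{low}.

As candidates, take the $M$ chi-square ellipsoids with error probability $\alpha^2/32$. Their volumes are $v_1(\Sigma)e^{O(\sqrt d)}$. Any version of Theorem \ref{th1} must therefore lose a factor $e^{cd}\ge M^{c'/n}$ for a constant $c'>0$, even for Gaussian errors.

\emph{Covariance estimation is not necessary.} In the proof of Theorem \ref{th3}, replace $B_{ij}-\lambda_j/n$ by $B_{ij}$ times an independent random sign. The errors become symmetric, their coordinates have fourth moments at most $4b^2$, and $\Sigma\in\cS_H$ has eigenvalues $1+\lambda_jx_j^2$. When $N_j=0$, the data carry no information on $x_j$. Every estimator therefore has Bayes risk $\E\|\hat\Sigma-\Sigma\|_F^2\ge cd$. Nevertheless, $\dsym_n\le Cr_n$ for this class.

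\section{Conclusion}
For covariance classes with eigenvalues in a fixed interval $[a,b]$, Gaussian volume calculations remain valid to first order for symmetric errors with bounded fourth moments and for sub-Gaussian errors. No relation between $n$ and $d$ is needed, and the price is an arbitrarily slowly growing factor in the sample size. For convex classes, the known-covariance volume is attainable up to $e^{o(d)}$ at the same sample sizes in all three models. Coordinatewise moment conditions alone do not give these conclusions.

The regions of Theorem \ref{th1} need not be convex, and testing membership involves a sum over all candidates. We do not know whether the same volumes can be reached in polynomial time, or whether the logarithm in Corollary \ref{cor} is necessary.

\begin{thebibliography}{99}\footnotesize
\bibitem[Arlot et~al.(2010)]{abr} S.~Arlot, G.~Blanchard and E.~Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38, 2010.
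\bibitem[Bahadur and Savage(1956)]{bs} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Chernozhukov et~al.(2017)]{cck} V.~Chernozhukov, D.~Chetverikov and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem[de~Launey and Gordon(2001)]{dlg} W.~de~Launey and D.~M. Gordon. A comment on the Hadamard conjecture. \emph{J. Combin. Theory Ser. A} 95, 2001.
\bibitem[Efron(2006)]{efron} B.~Efron. Minimum volume confidence regions for a multivariate normal mean vector. \emph{J. R. Stat. Soc. Ser. B} 68, 2006.
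\bibitem[Gao et~al.(2025)]{gao} C.~Gao, L.~Shan, V.~Srinivas and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.
\bibitem[Gasparin and Ramdas(2024)]{gr} M.~Gasparin and A.~Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.
\bibitem[Graham and Shparlinski(2008)]{gs} S.~W. Graham and I.~E. Shparlinski. On RSA moduli with almost half of the bits prescribed. \emph{Discrete Appl. Math.} 156, 2008.
\bibitem[Hartigan(1969)]{hartigan} J.~A. Hartigan. Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1969.
\bibitem[Hua et~al.(2026)]{hst} D.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
\bibitem[Klaassen(2021)]{klaassen} S.~Klaassen. A note on high-dimensional confidence regions. arXiv:2105.09028, 2021.
\bibitem[Koning and Hemerik(2024)]{kh} N.~W. Koning and J.~Hemerik. More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika} 111, 2024.
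\bibitem[Ledoux et~al.(2015)]{lnp} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem[Littlestone and Warmuth(1994)]{lw} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.} 108, 1994.
\bibitem[McCarthy(1969)]{mccarthy} P.~J. McCarthy. Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.} 37, 1969.
\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem[Scott and Nowak(2006)]{scott} C.~Scott and R.~Nowak. Learning minimum volume sets. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem[van Handel(2025)]{vh} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
\bibitem[Yang and Barron(1999)]{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
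\bibitem[Yang and Kuchibhotla(2025)]{yk} Y.~Yang and A.~K. Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem[Zinovev(2026)]{zinovev} R.~Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514, 2026.
\end{thebibliography}

\end{document}
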